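# WHICH PLAYERS NEED CONVEXITY? THE LE CHATELIER INEQUALITY AND SOLUTION EXISTENCE IN PARTLY NONCONVEX GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two classes of games, we determine exactly the players whose convexity can be dropped from the classical equilibrium existence theorem. The interaction is fixed, while compact strategy sets and private costs vary. The first class consists of scalar bilinear network games whose matrix is irreducible and has no nontrivial cut of rank one, a generic assumption. Here a player can be nonconvex if and only if she satisfies the Le Chatelier inequality on one distinguished component of the complement of a determinantal hypersurface, and all such players can be nonconvex at once. This yields existence for open sets of networks that are neither potential nor supermodular. The second class consists of $C^3$ games that are strongly connected, at every point, by cross derivatives of rank at least two. Here existence with even one nonconvex player forces the whole game to have a potential with signed weights, and we describe exactly the potentials that guarantee existence.

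**Key words.** existence without convexity, Weierstrass theorem, noncooperative games, mixed-integer equilibrium problems, Le Chatelier inequality, potential games

**AMS subject classifications.** 91A10, 90C33, 49J40, 91A43, 15A15

## 1. Introduction.

Existence theorems for equilibria are mostly of two kinds. Those derived from Brouwer's theorem allow any continuous interaction but require every player to solve a convex problem [7]. Those for potential games [17] and supermodular games [22] need no convexity but restrict the interaction severely. Khanh and Quan [14] observed that the convexity-based results do not even contain the Weierstrass theorem. They built an existence theory on the absence of cycles instead, using a principle that goes back, for relations, to Bergstrom [3] and Walker [23]. Their criterion for games [14, Corollary 4.6] passes to all compact subproducts, so it cannot profit from the convexity of some of the players. Yet models with both continuous and indivisible decisions have just this mixed form. We therefore ask: *for a given interaction, which players need convexity?*

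We first answer this question for the payoffs $x_i(Ax)_i-c_i(x_i)$ with scalar strategies, assuming that $A$ satisfies the generic rank condition (R) of section 2. Theorem 2.4 states that an equilibrium exists for all strategy sets and costs that are convex outside a set $N$ of players if and only if

$$\lambda_v\big[(\operatorname{diag}\lambda-A)^{-1}\big]_{vv}\ge1\qquad(v\in N)$$

on the component of $\{\lambda>0\mid\det(\operatorname{diag}\lambda-A)\neq0\}$ that contains the large vectors. If $\lambda$ lists the curvatures of quadratic costs, this is a Le Chatelier inequality [20], [16]: a player's equilibrium response to her own incentive is at least her response when the others are frozen. The criterion treats the players one at a time, so there is a largest set of players who can dispense with convexity. For each $n\ge3$ there is an open set of $n\times n$ matrices, neither potential nor supermodular, for which this set omits exactly two players.

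With vector strategies the answer is rigid. Theorem 4.1 concerns $C^3$ payoffs whose cross derivatives of rank at least two strongly connect the players at every point. If existence survives when a single player is allowed to be nonconvex, then all the players, however remote from her, share a potential with weights of either sign. Existence is then explained by a max–min problem.

Necessary conditions for guaranteed existence are known in congestion, cost-sharing, and resource graph games [11], [10], [12]. Neary [18] characterizes the graphs on which every binary game of strategic substitutes has a pure equilibrium. Sufficient conditions appear in [19] for aggregative games and in [21] for mixed-integer potential games. Amir and De Castro [1] combine continuity and monotonicity for two players. I know of no earlier exact criterion that distinguishes convex from nonconvex players.

Several ingredients have precedents. Symmetrizing weights occur in [2], and conditions on triples of cross derivatives occur in [8]. Generic inverses of diagonal shifts are used to study cuts in [13] and [15]; Lemma 3.1 below is a form of the rank-one extension property of [15]. Distinguished positivity components of determinants appear in [9].

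Section 2 states the network theorem, proves necessity, and treats max–min potentials. Section 3 completes the proof. Section 4 deals with smooth games, randomization, and examples. Section 5 contains concluding remarks.

Throughout, $I$ is a set of $n\ge2$ players and $S^c=I\setminus S$. We write $X[S,T]$ for a submatrix and $X[S]=X[S,S]$. "Generic" means outside the zero set of a nonzero polynomial. We use standard facts on dimension and stratification of semialgebraic sets [4], and Browder's theorem [5]: *if $X\subset\mathbb R^n$ is nonempty, compact, and convex and $F:[a,b]\times X\to X$ is continuous, then $\{(\tau,x)\mid F(\tau,x)=x\}$ has a connected subset meeting both $\{a\}\times X$ and $\{b\}\times X$.*

## 2. Solvability and the Le Chatelier inequality.

Let $\Omega_i\subset\mathbb R^{d_i}$ be nonempty, open, and convex, and let $u=(u_i)_{i\in I}$ be continuous on $\Omega=\prod_i\Omega_i$. By *data* we mean nonempty compact sets $K_i\subset\Omega_i$ and lower semicontinuous costs $c_i:K_i\to\mathbb R$. Player $i$ maximizes $u_i(x)-c_i(x_i)$ over $K_i$. She is *convex* if $K_i$ is convex and this payoff is concave in $x_i$ for every feasible $x_{-i}$. An equilibrium is a pure Nash equilibrium, that is, a solution of the equilibrium problem for the Nikaido–Isoda bifunction on $\prod_iK_i$.

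DEFINITION 2.1. *For $N\subseteq I$, the interaction $u$ is $N$-solvable if an equilibrium exists for all data that make the players outside $N$ convex.*

If the data are fixed and the interactions converge uniformly on $\prod_iK_i$, then cluster points of equilibria are equilibria. We use this repeatedly.

DEFINITION 2.2. *A continuous function $P$ is a max–min potential for $N$ if there are constants $w_i\ne0$ such that each $w_iu_i-P$ is independent of $x_i$ and, with $I_\pm=\{i\mid\pm w_i>0\}$, we have $N\subseteq I_+$ and*

$$P(x)=P_0(x_{I_+})+\sum_{j\in I_-}P_j(x_j,x_{I_+\setminus N}).$$

Thus the players of negative weight interact neither with one another nor with $N$.

A real matrix $A=(a_{ij})$ with zero diagonal defines the *network game* $u_i(x)=x_i(Ax)_i$ on $\mathbb R^I$. We call $A$ *symmetrizable* if $w_ia_{ij}=w_ja_{ji}$ for some nonzero numbers $w_i$, of either sign. Our rank condition is

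$$\operatorname{rank}A[S,S^c]\ge\min\{2,|S|,|S^c|\}\quad\text{for all }S\subseteq I.\tag{R}$$

It holds for generic weights, symmetric or not, on any 2-connected graph. Indeed, in such a graph two disjoint edges cross every cut with at least two vertices on each side.

Put $M(\lambda)=\operatorname{diag}\lambda-A$ and $G(\lambda)=M(\lambda)^{-1}$. Call $\lambda$ *large* if all its coordinates exceed $\max_i\sum_j|a_{ij}|$. All principal minors of $M(\lambda)$ are then positive.

DEFINITION 2.3. *The principal chamber $\mathcal C$ of $A$ is the connected component of $\{\lambda\in\,]0,\infty[^I\mid\det M(\lambda)\ne0\}$ that contains the large vectors. Player $v$ satisfies the Le Chatelier inequality if*

$$\lambda_vG_{vv}(\lambda)\ge1\quad\text{for all }\lambda\in\mathcal C.\tag{$\mathrm L_v$}$$

For given data, let $B_i(s)=\operatorname{argmax}\{ts-c_i(t)\mid t\in K_i\}$. A *relaxed equilibrium* is a point $x$ with $x_i\in\operatorname{co}B_i((Ax)_i)$ for all $i$. By Kakutani's theorem, these points form a nonempty compact set.

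THEOREM 2.4. *Let $A$ satisfy* (R) *and let $\emptyset\ne N\subseteq I$. The following are equivalent:*

(a) *$A$ is $N$-solvable;*

(b) *$A$ is $\{v\}$-solvable for each $v\in N$;*

(c) *$(\mathrm L_v)$ holds for each $v\in N$.*

*If $A$ is symmetrizable, these conditions hold if and only if there is a max–min potential for $N$. If $A$ is not symmetrizable and they hold, then there are signs $\varepsilon_v$, independent of the data, such that, whenever the players outside $N$ are convex, every relaxed equilibrium maximizing $\sum_{v\in N}\varepsilon_vx_v$ is an equilibrium.*

The rest of this section does not use (R). Let $\mathcal C_v$ be the principal chamber of $A[I\setminus v]$. For $\lambda\in\mathcal C_v$, let $\xi(\lambda)$ be the unique solution of

$$\xi_v=1,\qquad\lambda_i\xi_i=(A\xi)_i\quad(i\ne v),\tag{2.1}$$

and put $h_v(\lambda)=(A\xi(\lambda))_v$. This number is the feedback that $v$ receives from her own action.

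LEMMA 2.5. *$(\mathrm L_v)$ holds if and only if $h_v\ge0$ on $\mathcal C_v$. In this case, $\mathcal C=\{\lambda\mid\lambda_{-v}\in\mathcal C_v,\ \lambda_v>h_v(\lambda_{-v})\}$, and $\xi(\lambda_{-v})$ is column $v$ of $G(\lambda)$ divided by $G_{vv}(\lambda)$.*

*Proof.* Let $\mathcal C^*=\{\lambda\mid\lambda_{-v}\in\mathcal C_v,\ \lambda_v>\max\{0,h_v\}\}$. On this set,

$$\det M=(\lambda_v-h_v)\det M[I\setminus v]>0,\qquad G_{vv}=(\lambda_v-h_v)^{-1}.$$

The set is open and connected and contains the large vectors, so $\mathcal C^*\subseteq\mathcal C$. Hence $(\mathrm L_v)$ implies $h_v\ge0$.

Conversely, if $h_v\ge0$, then $0<\det M\le\lambda_v\det M[I\setminus v]$ on $\mathcal C^*$. Therefore $\det M$ vanishes at every boundary point of $\mathcal C^*$ in the open orthant. So $\mathcal C^*=\mathcal C$, and $(\mathrm L_v)$ follows. The last assertion is immediate from $MG=\mathrm{Id}$. ∎

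PROPOSITION 2.6. *If $(\mathrm L_v)$ fails, there is a game without equilibrium in which $v$ has two strategies and all other players have intervals and smooth strongly convex costs.*

*Proof.* Take $\lambda^0\in\mathcal C_v$ with $h_v(\lambda^0)<0$, and $L>\max_i\sum_j|a_{ij}|$. Choose a smooth path $\lambda:\mathbb R\to\mathcal C_v$ equal to $\lambda^0$ on $]-\infty,0]$ and to $(L,\dots,L)$ on $[1,\infty[$. Write $A'=A[I\setminus v]$ and use the maximum norm. There are $m,C>0$ such that, for all $s$ and $z$,

$$\|(\operatorname{diag}\lambda(s)-A')z\|\ge2m\|z\|,\qquad\|\lambda'(s)\|\le C.$$

We traverse this path slowly on a logarithmic scale. Put $g_i(t)=\lambda_i(\epsilon\log|t|)\,t$ and $g_i(0)=0$. For small $\epsilon>0$, the derivatives $g_i'$ are bounded below by a positive constant. If $r=\|z\|>0$, then

$$|g_i(z_i)-\lambda_i(\epsilon\log r)z_i|\le C\epsilon|z_i|\log(r/|z_i|)\le C\epsilon r.$$

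Choosing also $C\epsilon\le m$, we obtain

$$\|g(z)-A'z\|\ge m\|z\|\quad\text{for all }z.\tag{2.2}$$

For $i\ne v$, let $c_i'=g_i$ and $K_i=[-e^{1/\epsilon},e^{1/\epsilon}]$. Let $K_v=\{-\delta,\delta\}$ with $0<\delta\le1$, and $c_v=0$. By the choice of $L$, the best responses of the players $i\ne v$ are interior. So an equilibrium satisfies $g(x_{-v})-A'x_{-v}=A[I\setminus v,v]x_v$.

For small $\delta$, (2.2) gives $\|x_{-v}\|\le1$. In that range $g_i(t)=\lambda_i^0t$, whence $x=x_v\xi(\lambda^0)$. Thus $x_v(Ax)_v=\delta^2h_v(\lambda^0)<0$, and $v$ prefers $-x_v$, a contradiction. ∎

PROPOSITION 2.7. *Every continuous interaction with a max–min potential for $N$ is $N$-solvable.*

*Proof.* By adding $\epsilon|x_j|^2$ to $c_j$ and letting $\epsilon\to0$ at the end, we may assume that each $j\in I_-$ has a payoff strictly concave in $x_j$. Put $Q=P-\sum_iw_ic_i$. Players in $I_+$ seek to maximize $Q$, and players in $I_-$ seek to minimize it.

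For fixed $x_+=x_{I_+}$, the function $Q(x_+,\cdot)$ is separable and strictly convex. Its minimizer $m(x_+)$ is unique, continuous in $x_+$, and independent of $x_N$. The function $V(x_+)=Q(x_+,m(x_+))$ is upper semicontinuous, so it has a maximizer $\bar x_+$. At $(\bar x_+,m(\bar x_+))$ the players in $I_-$ are optimal. So are those in $N$, because their deviations do not change $m$.

Let $y$ differ from $\bar x_+$ only in a coordinate $i\in I_+\setminus N$, and put $y^t=(1-t)\bar x_++ty$ for $0<t<1$. Then

$$Q(y^t,m(y^t))=V(y^t)\le V(\bar x_+)\le Q(\bar x_+,m(y^t)).$$

Concavity in $x_i$ gives $Q(y,m(y^t))-Q(\bar x_+,m(y^t))\le0$. The costs of $I_-$ cancel in this difference. Letting $t\to0$ shows that $i$ is optimal too. ∎

## 3. Equivalence of the conditions.

The plan is to follow a continuum of equilibria as one player increases her action. We shall show that it can escape from the principal chamber only if $A$ is symmetrizable.

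### 3.1. Reciprocal triples.

For $J\subseteq I$ with $|J|\ge2$, put $B=J^c$ and consider the Schur complement

$$\widehat M=M[J]-M[J,B]M[B]^{-1}M[B,J]=G[J]^{-1}.$$

Denote its diagonal entries by $\mu_i$ and its other entries by $-\hat a_{ij}$. The *reduced matrix* $\widehat A=(\hat a_{ij})$, with zero diagonal, depends only on $\lambda_B$, and so does $\mu_i-\lambda_i$. We shall also use the Sherman–Morrison formula: adding $\delta$ to $\lambda_x$ replaces $G_{ij}$ by

$$G_{ij}-\tau G_{ix}G_{xj},\qquad\tau=\frac{\delta}{1+\delta G_{xx}}.\tag{3.1}$$

LEMMA 3.1. *If $A$ satisfies* (R), *so does $\widehat A$ for generic $\lambda_B$. For generic $\lambda$, all off-diagonal entries of $G$ are nonzero, and so are all its $2\times2$ minors with disjoint row and column sets.*

*Proof.* It suffices to eliminate one index $x$ at a time. For a partition $I\setminus x=S\cup T$, the reduced block is $X+tab^{\mathsf T}$, where $X=A[S,T]$, $a=A[S,x]$, $b^{\mathsf T}=A[x,T]$, and $t=1/\lambda_x$. Its generic rank $r$ is at least $\operatorname{rank}X$.

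If $a$ lies in the column space of $X$, then $\operatorname{rank}A[S,T\cup x]\le r$. If $b^{\mathsf T}$ lies in the row space, then $\operatorname{rank}A[S\cup x,T]\le r$. Otherwise both ranks equal $\operatorname{rank}X+1=r$. In every case (R) gives $r\ge\min\{2,|S|,|T|\}$.

For the second assertion, take $|J|=2$ and $|J|=4$ and apply Jacobi's formula for the minors of $G[J]=\widehat M^{-1}$. ∎

Call a triple $J=\{i,j,k\}$ *reciprocal* if

$$G_{ij}G_{jk}G_{ki}=G_{ji}G_{kj}G_{ik}$$

identically in $\lambda$. For a $3\times3$ matrix $X$, this relation says that $WX$ is symmetric for some nonzero diagonal $W$. That property passes to $X^{-1}$. Since the entries are rational in $\lambda$, the triple is therefore reciprocal as soon as

$$\hat a_{ij}\hat a_{jk}\hat a_{ki}=\hat a_{ji}\hat a_{kj}\hat a_{ik}\tag{3.2}$$

for generic $\lambda_{J^c}$ in some nonempty open set.

LEMMA 3.2. *If $A$ satisfies* (R) *and one triple is reciprocal, then $A$ is symmetrizable.*

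*Proof.* Let $\{1,2,3\}$ be reciprocal, let $x$ be another index, and let $\lambda$ be generic. Put $\rho_{ij}=G_{ix}G_{xj}/G_{ij}$. By (3.1),

$$(1-\tau\rho_{12})(1-\tau\rho_{23})(1-\tau\rho_{31})=(1-\tau\rho_{21})(1-\tau\rho_{32})(1-\tau\rho_{13})$$

for all small $\tau$. So $\rho_{12}$ equals one of $\rho_{21},\rho_{32},\rho_{13}$. The last two possibilities mean, respectively, that $\det G[\{1,3\},\{2,x\}]=0$ and $\det G[\{1,x\},\{2,3\}]=0$. Lemma 3.1 excludes both. Hence $\rho_{12}=\rho_{21}$, which says that $\{1,2,x\}$ is reciprocal.

Replacing one index at a time, we find that all triples are reciprocal. Fix a generic $\lambda$, and put $w_1=1$ and $w_i=G_{1i}/G_{i1}$ for $i\ne1$. With $W=\operatorname{diag}w$, the matrix $WG$ is symmetric. So are $WM$ and $WA$. ∎

LEMMA 3.3. *Suppose that $(\mathrm L_v)$ holds for all $v\in N\ne\emptyset$.*

(a) *$G_{vk}G_{kv}\ge0$ on $\mathcal C$ for all $v,k\in N$.*

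(b) *If $A$ satisfies* (R) *and is not symmetrizable, there are signs $\varepsilon_v$ such that $\varepsilon_v\varepsilon_kG_{kv}\ge0$ on $\mathcal C$ for all $v,k\in N$.*

(c) *If $A$ satisfies* (R) *and is symmetrizable, its weights can be chosen so that $N\subseteq I_+$ and $a_{jk}=0$ for all $j\in I_-$ and $k\in I_-\cup N$.*

*Proof.* (a) By Lemma 2.5, we can lower $\lambda_k$ toward $h_k$ without leaving $\mathcal C$. By (3.1), this replaces $G_{ij}$ by

$$G_{ij}+tG_{ik}G_{kj}\quad\text{with arbitrary }t\ge0.\tag{3.3}$$

Since $G_{vv}$ remains positive, (a) follows.

(b) Let $v\ne k$ be in $N$. The polynomials $p=G_{vk}\det M$ and $p'=G_{kv}\det M$ are nonzero, affine in each variable, and independent of $\lambda_v,\lambda_k$. By (a), $pp'\ge0$ on $\mathcal C$.

Suppose that $p$ takes both signs on $\mathcal C$. Join two points of opposite sign by a path in $\mathcal C$ made of segments parallel to the axes, with vertices off $\{p=0\}$. Then $p$ changes sign on one of these segments, parallel to an axis $x\notin\{v,k\}$. This persists when the other coordinates are perturbed. At the zero of $p$ on such a segment, $p'$ vanishes too. In terms of the reduction to $\{v,k,x\}$, this means that

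$$\mu_x\hat a_{vk}+\hat a_{vx}\hat a_{xk}=0=\mu_x\hat a_{kv}+\hat a_{kx}\hat a_{xv}.$$

Eliminating $\mu_x$ gives (3.2), and Lemma 3.2 yields a contradiction.

So there are signs $s_{vk}=s_{kv}$ with $s_{vk}G_{vk}\ge0$ on $\mathcal C$; put $s_{vv}=1$. Letting $t\to\infty$ in (3.3) at a generic point gives $s_{ij}=s_{ik}s_{kj}$ for $i,j,k\in N$. Take $\varepsilon_v=s_{vv_0}$ for a fixed $v_0\in N$.

(c) Fix $v\in N$ and normalize $w_v>0$. Suppose that $w_j<0$ and $a_{vj}\ne0$. Fix a large value of $\lambda_j$ and send the other coordinates to infinity. Then $h_v\to a_{vj}a_{jv}/\lambda_j<0$, which is impossible.

Suppose next that $w_j,w_k<0$ and $a_{jk}\ne0$, so that $a_{jk}a_{kj}>0$. Reduce to $\{v,j,k\}$ at a generic $\lambda_B$ with very large coordinates. Then $\widehat A$ is close to $A[\{v,j,k\}]$ and has the same weights. By Lemma 3.1, $b=(\hat a_{jv},\hat a_{kv})^{\mathsf T}\ne0$. With $X=\widehat M[\{j,k\}]$ and $W'=\operatorname{diag}(w_j,w_k)$, we have

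$$w_vh_v=\text{const}+\frac{b^{\mathsf T}W'(\operatorname{adj}X)b}{\det X}.$$

On the branch $\mu_j\mu_k=\hat a_{jk}\hat a_{kj}$, $\mu_j,\mu_k>0$, the matrix $W'\operatorname{adj}X$ is symmetric and negative semidefinite. Moreover, $(\operatorname{adj}X)b=0$ at no more than one point of the branch. Choose any other point of it with $\lambda_j,\lambda_k>0$. Adding $s>0$ to both $\lambda_j$ and $\lambda_k$ gives points of $\mathcal C_v$, and $h_v\to-\infty$ as $s\downarrow0$. This is again impossible.

Finally, every $v'\in N$ has a neighbor by (R). The first argument, applied to $v'$, shows that this neighbor has a weight of the same sign as $w_{v'}$. The second argument then excludes $w_{v'}<0$. Thus $N\subseteq I_+$, and (c) follows. ∎

### 3.2. Continuation of equilibria.

Fix $v$. Let $Y$ be the set of solutions $(\lambda,\xi)$ of (2.1) such that $\lambda\in\,]0,\infty[^{I\setminus v}$ and at most one coordinate of $\xi$ vanishes. Let $Y^+$ be the part of $Y$ where $\lambda\in\mathcal C_v$.

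The set $Y$ is a semialgebraic real-analytic manifold of dimension $n-1$. To see this, differentiate equation $i$ in $\lambda_i$ if $\xi_i\ne0$, and in $\xi_i$ otherwise. The resulting Jacobian is triangular with nonzero diagonal.

LEMMA 3.4. *Suppose that $A$ satisfies* (R) *and $(\mathrm L_v)$ and is not symmetrizable. Then every connected component of $Y$ that meets $Y^+$ lies in the closure of $Y^+$.*

*Proof.* Suppose that a component $Y_0$ violates the assertion. The relative boundary $E$ of $Y^+\cap Y_0$ then disconnects $Y_0$, so it has dimension $n-2$. It is contained in

$$D=\{(\lambda,\xi)\in Y_0\mid\det M[I\setminus v]=0\},$$

which is a proper analytic subset of $Y_0$. By stratification, we can work near a point of $E$ where:

- $D$ and $E$ coincide and form a smooth hypersurface;
- $M[I\setminus v]$ has constant corank $k\ge1$ on $E$;
- the projection $(\lambda,\xi)\mapsto\lambda$ has constant rank on $E$.

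One of the two local sides of $E$ lies in $Y^+$. The fibers of the projection on $D$ are open subsets of affine spaces of dimension $k$, so its rank on $E$ is $n-2-k$. Choose $B\subset I\setminus v$ of this cardinality such that $\lambda_B$ is locally a submersion on $E$. Put $T=I\setminus(B\cup v)$, so that $|T|=k+1$.

Take a nearby point of $E$ with $\lambda_B$ generic, and reduce to $T\cup v$. The matrix $\widehat M[T,T\cup v]$ has $k+2$ columns and a kernel of dimension $k+1$. Hence it has rank one. If $k\ge2$, any two of its rows contradict (R) for $\widehat A$. So $k=1$ and $T=\{i,j\}$. The rank condition reads

$$\mu_i\mu_j=\hat a_{ij}\hat a_{ji},\qquad\mu_j\hat a_{iv}=-\hat a_{ij}\hat a_{jv},\qquad\mu_i\hat a_{jv}=-\hat a_{ji}\hat a_{iv}.\tag{3.4}$$

Keep $\lambda_B$ fixed, and add $s$ to $\lambda_i$ and $t$ to $\lambda_j$. Put $q=\mu_js+\mu_it+st$. For $q\ne0$, Cramer's rule and (3.4) give

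$$\xi_i=\frac{\hat a_{iv}t}{q},\qquad\xi_j=\frac{\hat a_{jv}s}{q},\qquad(A\xi)_v=\text{const}+\frac{\ell(s,t)}{q},$$

where $\ell(s,t)=\hat a_{vj}\hat a_{jv}s+\hat a_{vi}\hat a_{iv}t$.

Because $\lambda_B$ is a submersion on $E$, the slice with $\lambda_B$ fixed is transversal to $E$. Our point is therefore a limit of points of $Y^+$ in this slice. Along them, $(s,t)\to0$ and $\xi$ stays bounded. If $\mu_i=\mu_j=0$, then $\xi_i=\hat a_{iv}/s$ and $\xi_j=\hat a_{jv}/t$. This contradicts boundedness, since $(\hat a_{iv},\hat a_{jv})\ne0$ by Lemma 3.1.

Consequently $q=0$ is a smooth curve near the origin, and one of its sides lies in $\mathcal C_v$. On that side $\ell/q$ is bounded below, by Lemma 2.5. So the linear form $\ell$ cannot change sign along the curve, and it must vanish on the tangent vector $(\mu_i,-\mu_j)$. By (3.4), this says that

$$\hat a_{vi}\hat a_{ij}\hat a_{jv}=\hat a_{vj}\hat a_{ji}\hat a_{iv}.$$

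This holds for generic $\lambda_B$ in an open set, so $\{v,i,j\}$ is reciprocal. Lemma 3.2 gives a contradiction. ∎

Let $\Xi_v$ be the closure of $\{\xi(\lambda)\mid\lambda\in\mathcal C_v\}$. Under $(\mathrm L_v)$, we have $(A\xi)_v\ge0$ for all $\xi\in\Xi_v$.

PROPOSITION 3.5. *Under the assumptions of Lemma 3.4, let $y$ be a relaxed equilibrium for some data, and let $\beta\in B_v((Ay)_v)$ with $\beta\ne y_v$. Then there is a relaxed equilibrium $y+t\xi$ with $\xi\in\Xi_v$ and $t(\beta-y_v)>0$.*

*Proof.* Reversing all strategies if necessary, assume that $t_v:=\beta-y_v>0$. Put $t_i=0$ for $i\ne v$. The map

$$s\mapsto\operatorname{co}B_i((Ay)_i+s)-y_i-t_i$$

is bounded and monotone, has closed graph, and contains $0$ at $s=0$. Choose a selection $\varphi_i$ with $\varphi_i(0)=0$. It is nondecreasing.

For $\epsilon>0$ there is a smooth Lipschitz function $f_i$ with $f_i(0)=0$, $f_i'>0$, and

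$$\varphi_i(s-\epsilon)-\epsilon\le f_i(s)\le\varphi_i(s+\epsilon)+\epsilon.\tag{3.5}$$

To obtain it, insert a short interval of zeros around the origin, mollify, and add $\epsilon\tanh s$.

For $\rho\in\,]0,\infty[^I$ and $0<\tau\le1$, consider the system

$$\eta_i=\tau\rho_if_i((A\eta)_i)\quad(i\ne v),\qquad\eta_v=\rho_v\big(t_v+\tau f_v(\max\{(A\eta)_v,0\})\big).\tag{3.6}$$

We claim that, for almost every $\rho$, no solution for any $\tau$ has two zero coordinates. Suppose that the zero set $Z$ of a solution has $|Z|\ge2$, and put $J=Z^c$. Then $v\in J$, and (3.6) gives $A[Z,J]\eta_J=0$. By (R), $|J|\ge2$ and $\dim\ker A[Z,J]\le|J|-2$. The equations indexed by $J$ express $\rho_J$ as a locally Lipschitz function of $(\tau,\eta_J)$. This pair ranges in a space of dimension at most $|J|-1$, so $\rho_J$ lies in a null set. The claim follows. Fix such a $\rho$ within $\epsilon$ of $(1,\dots,1)$.

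To each solution $(\tau,\eta)$ assign

$$\xi=\frac{\eta}{\eta_v},\qquad\lambda_i=\frac{s_i}{\tau\rho_if_i(s_i)},\quad s_i=(A\eta)_i\quad(i\ne v),$$

where $\lambda_i=1/(\tau\rho_if_i'(0))$ if $s_i=0$. This defines a continuous map into $Y$. Since the $f_i$ are Lipschitz, $\lambda$ is large when $\tau$ equals a sufficiently small $\tau_0>0$.

The right-hand side of (3.6) is bounded. By Browder's theorem, a connected set of solutions joins $\tau=\tau_0$ to $\tau=1$. By Lemma 3.4, there is thus a solution for $\tau=1$ with $\eta/\eta_v\in\Xi_v$. In particular $(A\eta)_v\ge0$, so the maximum in (3.6) can be omitted.

Let $\epsilon\to0$. By (3.5) and the closedness of the graphs, any cluster point $\eta$ makes $y+\eta$ a relaxed equilibrium. It satisfies $\eta_v\ge t_v$ and $\eta/\eta_v\in\Xi_v$. ∎

*Proof of Theorem 2.4.* Clearly (a) implies (b), and Proposition 2.6 shows that (b) implies (c). Assume (c).

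If $A$ is symmetrizable, Lemma 3.3(c) shows that $\frac12\sum_{i,j}w_ia_{ij}x_ix_j$ is a max–min potential for $N$. By Proposition 2.7, the existence of any such potential implies (a). This settles the symmetrizable case.

Otherwise, take the signs of Lemma 3.3(b). By Lemma 2.5,

$$\varepsilon_v\varepsilon_k\xi_k\ge0\quad\text{for all }v,k\in N\text{ and }\xi\in\Xi_v.$$

Fix data that are convex outside $N$. Let $y$ maximize $\psi(x)=\sum_{k\in N}\varepsilon_kx_k$ over the compact set of relaxed equilibria. The players outside $N$ are optimal at $y$, because their best-response sets are convex.

Suppose that $v\in N$ is not optimal. Then $y_v$ lies strictly between two of her best responses, and one of them, $\beta$, satisfies $\varepsilon_v(\beta-y_v)>0$. Proposition 3.5 gives a relaxed equilibrium $y+t\xi$ with $\xi\in\Xi_v$ and $\varepsilon_vt>0$. But then

$$\psi(y+t\xi)-\psi(y)=|t|\sum_{k\in N}\varepsilon_v\varepsilon_k\xi_k\ge|t|>0,$$

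a contradiction. ∎

## 4. Existence of solutions.

### 4.1. Smooth games with vector strategies.

For $u\in C^2(\Omega)$ and $i\ne j$, let $A_{ij}(x)$ be the $d_i\times d_j$ matrix $\partial^2u_i(x)/\partial x_i\partial x_j$. Put $A_{ii}=0$.

THEOREM 4.1. *Let $u\in C^3(\Omega)$. Suppose that, at every $x\in\Omega$, the digraph of the pairs $(i,j)$ with $\operatorname{rank}A_{ij}(x)\ge2$ is strongly connected. For $\emptyset\ne N\subseteq I$, the following are equivalent:*

(a) *$u$ is $N$-solvable;*

(b) *$u$ is $\{v\}$-solvable for each $v\in N$;*

(c) *$u$ has a max–min potential for $N$.*

*Proof.* By Proposition 2.7, only (b) $\Rightarrow$ (c) needs proof.

*Step 1: localization.* Fix $x^0\in\Omega$ and $v\in N$, and write $A_{ij}=A_{ij}(x^0)$. We show that the bilinear interaction $\langle y_i,\sum_jA_{ij}y_j\rangle$ is $\{v\}$-solvable. By approximation, it suffices to consider data $(K_i,c_i)$ with strongly convex costs for $i\ne v$.

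In the game $u$, use the sets $x_i^0+\epsilon K_i$ and the costs

$$x_i^0+\epsilon y_i\mapsto u_i(x_i^0+\epsilon y_i,x^0_{-i})+\epsilon^2c_i(y_i).$$

Remove the terms independent of $y_i$ and divide by $\epsilon^2$. By Taylor's formula, the payoff of $i$ becomes $\langle y_i,\sum_jA_{ij}y_j\rangle-c_i(y_i)+r_i^\epsilon(y)$, where $r_i^\epsilon$ and its Hessian in $y_i$ tend to zero uniformly. For small $\epsilon$, the players $i\ne v$ are therefore convex, and an equilibrium exists. Let $\epsilon\to0$.

*Step 2: reduction to scalar players.* Replace each player $i$ by $2d_i$ copies. For a copy $a$ of the player $i(a)$, choose a vector $z_a\in\mathbb R^{d_{i(a)}}$. Define a scalar matrix $\widetilde A$ by

$$\tilde a_{ab}=\langle z_a,A_{i(a)i(b)}z_b\rangle.$$

Given data for the copies, give player $i$ the set $\sum_{i(a)=i}K_az_a$ and the cost $\min\{\sum c_a(t_a)\mid\sum t_az_a=y_i\}$. These data are convex when those of all her copies are. A minimizing decomposition of an equilibrium is an equilibrium for $\widetilde A$. By Step 1 and Proposition 2.6, every copy $a$ of a player in $N$ satisfies $(\mathrm L_a)$. This holds for every choice of the vectors $z$.

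For generic $z$, the matrix $\widetilde A$ satisfies (R). Indeed, given a partition of the copies into two nonempty sides, assign each player $i$ to a side containing at least $d_i$ of her copies. These copies span $\mathbb R^{d_i}$. If both sides receive a player, strong connectivity gives rank at least two in both directions. Otherwise, all players are assigned to one side. Every block row and block column of $(A_{ij})$ has rank at least two. So the rows of the copies on the other side, restricted to the first side, are nonzero and pairwise independent. The same is true of their columns.

*Step 3: weights at a point.* Let $a,b$ be two copies of $v\in N$. Fix a sufficiently large $\lambda$ and reduce $\widetilde A$ to $\{a,b\}$. The reduced entries are $\langle z_a,Hz_b\rangle$ and $\langle z_b,Hz_a\rangle$, where the matrix $H$ does not depend on $z_a,z_b$. Let $z_a,z_b$ vary in a fixed ball. Lemma 3.3(a) and homogeneity give

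$$\langle z,Hz'\rangle\langle z',Hz\rangle\ge0\quad\text{for all }z,z'.$$

On any plane, choose a basis that diagonalizes the symmetric part of $H$. The inequality shows that the skew part vanishes on that plane. So $H$ is symmetric.

It follows that $G_{ab}=G_{ba}$ for large $\lambda$, and hence identically. By (3.1), $G_{ae}G_{eb}=G_{be}G_{ea}$ for any third copy $e$. Thus $\{a,b,e\}$ is reciprocal. By Lemma 3.2, $\widetilde A$ is symmetrizable for generic $z$.

We claim that all copies of a player have the same weight. Let $\operatorname{rank}A_{ij}\ge2$, and put $\beta_{ab}=\langle z_a,A_{ij}z_b\rangle$ and $\gamma_{ab}=\langle z_b,A_{ji}z_a\rangle$. For distinct copies $a,a'$ of $i$ and $b,b'$ of $j$, symmetrizability gives the identity of nonzero polynomials

$$\beta_{ab}\beta_{a'b'}\gamma_{ab'}\gamma_{a'b}=\gamma_{ab}\gamma_{a'b'}\beta_{ab'}\beta_{a'b}.$$

A bilinear form of rank at least two is irreducible. Hence $\beta_{ab}$ divides $\gamma_{ab}$, the only factor on the right in the same variables. So $A_{ji}^{\mathsf T}$ is a multiple of $A_{ij}$, and the ratio of the weights of $a$ and $b$ does not depend on the copies. The claim follows.

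Since $x^0$ was arbitrary, we have nonzero weights $w_i(x)$ with

$$w_i(x)A_{ij}(x)=w_j(x)A_{ji}(x)^{\mathsf T}.\tag{4.1}$$

They are unique once we require $w_{v_0}=1$ for a fixed $v_0\in N$. They are $C^1$, being locally products of ratios of nonzero entries along a spanning tree. Lemma 3.3(c), applied to $\widetilde A$, shows that at each point

$$N\subseteq I_+,\qquad A_{jk}=0\quad(j\in I_-,\ k\in I_-\cup N).\tag{4.2}$$

*Step 4: the weights are constant.* Regard $b_{ij}=w_iA_{ij}$ as a bilinear form, and put $\theta_{ij}=\log|w_i/w_j|$ and $T_i=w_iD^3u_i$. Let $p\in\mathbb R^{d_i}$ and $q\in\mathbb R^{d_j}$, viewed as directions in $\Omega$. Differentiating (4.1) in any direction $r$ gives

$$(\partial_r\theta_{ij})\,b_{ij}(p,q)=(T_j-T_i)(p,q,r).$$

The right-hand side is a symmetric trilinear form. Taking $r\in\mathbb R^{d_i}$ and exchanging $p$ and $r$, we obtain

$$d_i\theta_{ij}\ne0\ \Longrightarrow\ \text{every }b_{ij}(\cdot,q)\text{ is a multiple of }d_i\theta_{ij},\tag{4.3}$$

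where $d_i$ denotes the differential in $x_i$. Taking $r\in\mathbb R^{d_k}$ for a third player $k$ and summing cyclically, we obtain

$$(\partial_r\theta_{ij})\,b_{ij}(p,q)+(\partial_p\theta_{jk})\,b_{jk}(q,r)+(\partial_q\theta_{ki})\,b_{ik}(p,r)=0.\tag{4.4}$$

Suppose that $b_{ij}$ has rank at least two at a point. By (4.3), $d_i\theta_{ij}=d_j\theta_{ij}=0$ there. Hence $d_i\theta_{jk}=d_i\theta_{ik}=:\alpha$. Fix $r$ and regard the last two terms of (4.4) as bilinear forms in $(p,q)$. If $\alpha=0$, their sum has rank at most one. If $\alpha\ne0$, then (4.3) for the pair $(i,k)$ shows that both terms have the factor $\alpha(p)$, so again the sum has rank at most one. Therefore $\partial_r\theta_{ij}=0$.

Thus $d\theta_{ij}=0$ for every pair of rank at least two. These pairs connect $I$ at every point, so all the weights are constant.

By (4.1), the form $\sum_iw_i\,d_iu_i$ is closed. It equals $dP$ for some $P$ on the convex set $\Omega$. By (4.2), $d_jP$ depends only on $x_j$ and $x_{I_+\setminus N}$ when $j\in I_-$. Integration gives the decomposition in Definition 2.2. ∎

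*Example 4.2.* Let three players choose points in $\mathbb R^2$, with

$$u_1=\langle x_1,x_2\rangle,\qquad u_2=\langle x_2,x_1-x_3\rangle,\qquad u_3=\langle x_3,Dx_2\rangle.$$

If $D$ is the identity, then $\langle x_2,x_1-x_3\rangle$ is a max–min potential for $\{1\}$ with weights $(1,1,-1)$. So player 1 may be nonconvex. If $D=\operatorname{diag}(1,2)$, then (4.1) has no solution with nonzero weights, and all three players need convexity. The change affects only a convex player who does not interact with player 1.

### 4.2. Randomization and mixed-integer problems.

For a network game, put $N(A)=\{v\mid(\mathrm L_v)\text{ holds}\}$.

COROLLARY 4.3. *Let $A$ satisfy* (R). *For all data, there is an equilibrium in mixed strategies in which every player in $N(A)$ uses a pure strategy. For each $v\notin N(A)$, there are data for which $v$ randomizes in every equilibrium.*

*Proof.* Replace the sets and costs of the players outside $N(A)$ by their convex hulls and convex envelopes. This replaces $B_i$ by $\operatorname{co}B_i$. An equilibrium of the new game exists by Theorem 2.4, or by Kakutani's theorem if $N(A)=\emptyset$. Realize each convexified strategy as the mean of a lottery over best responses. The other players are affected only by this mean.

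For the second assertion, use the data of Proposition 2.6. The players other than $v$ have unique best responses and never randomize, so $v$ must. ∎

Equilibria of a network game are exactly the solutions of the mixed variational inequality

$$\text{find }x\in K\text{ such that }\ \langle-Ax,y-x\rangle+\sum_i\big(c_i(y_i)-c_i(x_i)\big)\ge0\ \text{ for all }y\in K,$$

where $K=\prod_iK_i$. Under (R), integrality constraints can thus be imposed on all the variables in $N(A)$ without losing solvability, provided the $K_i$ remain nonempty and the remaining data are convex. For each variable outside $N(A)$, a single two-point constraint can destroy solvability.

*Example 4.4.* For $\alpha>0$, let

$$A=\begin{pmatrix}0&1&1\\1&0&\alpha\\1&-1&0\end{pmatrix}.$$

Here $\mathcal C_1$ is the whole open quadrant and

$$h_1=\frac{\lambda_2+\lambda_3+\alpha-1}{\lambda_2\lambda_3+\alpha}.$$

So player 1 can be nonconvex exactly when $\alpha\ge1$. The answer is not determined by the signs of the entries.

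*Example 4.5.* Let $n\ge3$. Let $-\frac14\le a_{21}<0$, and let all other off-diagonal entries lie in $[1,2]$. Such a matrix is not symmetrizable, and no reversal of strategies makes the game supermodular. Players 1 and 2 need convexity, since $a_{12}a_{21}<0$ produces negative feedback as in the proof of Lemma 3.3(c). We show that nobody else does.

Fix $v\ge3$, and let $U$ be the set of $\lambda\in\mathcal C_v$ such that $(A\xi(\lambda))_i>0$ for all $i\ne2$. It is open, and it contains $(t,\dots,t)$ for large $t$. At a limit point of $U$ in $\mathcal C_v$, we have $\xi_i\ge0$ and $(A\xi)_i\ge0$ for $i\ne2$. Put $s=\sum_{l\ge3}\xi_l\ge1$.

*Case 1* ($\xi_2\ge0$). Then $(A\xi)_1\ge s>0$. So $\xi_1>0$, and $(A\xi)_l\ge\xi_1>0$ for $l\ge3$.

*Case 2* ($\xi_2<0$). From $(A\xi)_2<0$ we get $\xi_1>4s$, and hence $(A\xi)_1>0$. This last inequality gives $|\xi_2|\le2s$. So $(A\xi)_l\ge\xi_1-2|\xi_2|>0$ for $l\ge3$.

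Thus $U$ is also closed in $\mathcal C_v$. Therefore $U=\mathcal C_v$ and $h_v>0$. Theorem 2.4 shows that $A$ is $\{3,\dots,n\}$-solvable when (R) holds. Passing to limits extends this conclusion to the whole family, which has nonempty interior.

## 5. Concluding remarks.

In both classes studied here, the players who can be nonconvex one at a time can also be nonconvex together. In each case an equilibrium is selected by the Weierstrass theorem. Either one maximizes the value of a max–min potential, or, for scalar networks, one maximizes a linear function over the relaxed equilibria. The second argument is a maximal-element argument of the kind used in [14]. The step that improves a relaxed equilibrium, however, comes from Browder's theorem, and it is here that a fixed-point principle enters. When $N=I$, Lemma 3.3 and the expansion $G(t,\dots,t)=t^{-1}\mathrm{Id}+t^{-2}A+O(t^{-3})$ leave only weighted potential games and games that are supermodular after reversing some strategies. Examples 4.2, 4.4, and 4.5 show that the picture changes as soon as some players are convex.

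Two limitations remain. First, the Le Chatelier inequality is necessary for every matrix, but its sufficiency is proved only under (R). This excludes, for instance, networks with four or more players who respond to one common aggregate, where existence can be obtained by other arguments [19], [6]. I do not know whether the equivalence of (a), (b), and (c) in Theorem 2.4 holds for all matrices. Second, for nonlinear games with scalar strategies, Step 1 of the proof of Theorem 4.1 shows that the inequality is necessary at every point, but no converse is claimed.
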